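# A Short Proof of Disparity Reversal in Machine-Assisted Human Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm that ignores group membership treats groups alike, but a person who acts on its predictions need not. Gillis, McLaughlin, and Spiess (2021) show that, for a Bayesian decision-maker who overestimates the gap between two groups, group-aware predictions lead to smaller disparities in large samples than group-blind ones. Their proof uses sufficiency of the sample mean and Doob's posterior consistency theorem. We prove the same theorem, under the same assumptions, with neither. The decision-maker's error equals the sampling noise minus her estimate of that noise, so its fourth moments are summable over sample sizes, whatever her prior. The argument also yields the accompanying results on the ordering of disparities and on accuracy, and it extends to all error distributions with a finite fourth moment.

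## 1 Introduction

Risk scores are often handed to a judge, physician, or loan officer who then makes the decision. Removing a protected characteristic from the score changes what this person can learn. If she starts out with an exaggerated view of group differences, a group-blind score may leave that view intact, while a group-aware score corrects it.

Gillis, McLaughlin, and Spiess (2021, henceforth GMS) make this precise in their main result, the disparity reversal theorem. One half of the theorem says that the believed disparity survives a group-blind prediction, and follows from iterated expectations. The harder half says that group-aware predictions eventually overcome it. Here the prior is arbitrary apart from having a mean, and the conclusion must hold at almost every fixed value of the truth, not just on average. GMS obtain this by passing from the sample mean to the full sample and then invoking Doob's (1949) theorem.

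In this article, we replace that step by a moment bound. A decision-maker who sees "truth plus noise" subtracts her conditional expectation of the noise. By Jensen's inequality, what she subtracts has no larger fourth moment than the noise itself. Her error therefore has a fourth moment of order at most $1/n^2$, which is summable, and the terms of a convergent series tend to zero.

We build on two known ideas. The moment bound for Gaussian noise appears in Guo, Wu, Shamai, and Verdú (2011), and summing fourth moments is the device behind Cantelli's (1917) strong law. Our contribution is to see that together they prove the GMS theorem. We derive both steps in full, and Section 7 discusses earlier work further.

Section 2 recalls the model, and Section 3 shows the idea for a Normal prior. Section 4 states the results, and Section 5 compares the two proofs. Section 6 takes up two conjectures of GMS, Section 7 reviews the literature, and Section 8 concludes. The complete proof of the main theorem is Appendix A.1.

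## 2 Setup

We use the model of GMS. Their results concern one covariate value $x$ at a time, so we fix $x$ and drop it from the notation.

There are two groups $g\in\{0,1\}$, with shares $p_g>0$ at $x$ and mean labels $\mu=(\mu(0),\mu(1))$. The training data contain $n_g\ge1$ labels $\mu(g)+\varepsilon_{g,i}$ from group $g$. The errors are iid $\mathcal N(0,\sigma^2)$ and independent of $\mu$. The variance $\sigma^2>0$ and the sample sizes are known. With $w_g=n_g/(n_0+n_1)$, write

$$
\bar\varepsilon_{g,n}=\frac1n\sum_{i=1}^n\varepsilon_{g,i},\qquad
\bar\mu=\sum_g w_g\,\mu(g),\qquad
\bar\varepsilon=\sum_g w_g\,\bar\varepsilon_{g,n_g}.
$$

The machine reports either the pooled average or the average within the relevant group,

$$
\hat f_-=\bar\mu+\bar\varepsilon,\qquad \hat f_+(g)=\mu(g)+\bar\varepsilon_{g,n_g}.
$$

The decision-maker has a prior $\pi$ over $\mu$, whose coordinates may be dependent. We write $\mathrm P_\mu,\mathrm E_\mu$ for probability and expectation over the training data at fixed $\mu$. We write $\mathrm P_\pi,\mathrm E_\pi$ when $\mu$ is also drawn from $\pi$, so that $\mathrm E_\pi[\,\cdot\,]=\int \mathrm E_\mu[\,\cdot\,]\,d\pi(\mu)$. Under squared-error loss, her unassisted and assisted decisions are

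$$
d_0(g)=\mathrm E_\pi[\mu(g)],\qquad
\hat d_-(g)=\mathrm E_\pi[\mu(g)\mid \hat f_-],\qquad
\hat d_+(g)=\mathrm E_\pi[\mu(g)\mid \hat f_+(g)].
$$

A rule $d$ has disparity, group risk, and overall risk

$$
\Delta_d=d(1)-d(0),\qquad r^0_d(g)=\sigma^2+(d(g)-\mu(g))^2,\qquad r_d=\sum_g p_g\,r^0_d(g).
$$

In particular, $\Delta_\mu$ is the true disparity and $\Delta_{\hat f_-}=0$.

## 3 Illustration in a simple example

Suppose that the prior for $\mu(g)$ is $\mathcal N(\beta,\tau^2)$ and that $n_g=n$. With $\lambda_n=\sigma^2/(\sigma^2+n\tau^2)$, Normal updating gives

$$
\hat d_+(g)-\mu(g)=\bar\varepsilon_{g,n}-\lambda_n\big(\hat f_+(g)-\beta\big).
$$

The subtracted term is usually read as shrinkage towards the prior mean. It is also the decision-maker's estimate of the noise, $\mathrm E_\pi[\bar\varepsilon_{g,n}\mid\hat f_+(g)]$, and this second reading is valid for every prior.

The example also shows which moment to use. Under $\mathrm P_\pi$, the error is centered Normal with variance $(1-\lambda_n)\sigma^2/n$. These variances tend to zero, but that alone is only a statement about the average over $\mu$. To reach almost every $\mu$, we want a finite sum over $n$. The second moments do not have one, but the fourth moments do.

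## 4 Main results

We now allow a general prior, subject to the two assumptions of GMS.

**Assumption 1** ($\delta$-disparate beliefs). For a given $\delta>0$, $\mathrm E_\pi[\Delta_\mu\mid\bar\mu]\ge\delta$ almost surely.

**Assumption 2** (Finite prior moments). $\mathrm E_\pi|\mu(g)|<\infty$ for both $g$.

Since $\bar\mu$ depends on the sample sizes, so does Assumption 1. As in GMS, it is understood to hold at the sample sizes to which a result is applied. The thresholds below do not depend on which sample sizes these are.

**Theorem 1** (Disparity reversal; GMS, Theorem 1). *Let Assumptions 1 and 2 hold. For $\pi$-almost every $\mu$ with $0\le\Delta_\mu<\delta$ and every $\eta>0$, there is an $N$ such that, for all $n_0,n_1\ge N$,*

$$
\mathrm P_\mu\Big(\Delta_{\hat d_+}<\delta\le\min\{\Delta_{\hat d_-},\Delta_{d_0}\}\Big)\ge1-\eta .
$$

The idea is that the decision-maker departs from a group-aware prediction only to the extent that she attributes it to noise. She knows that the noise is small in large samples. Her prior thus enters her error only through a conditional expectation of a small quantity, which we can bound without computing it.

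The same bound gives the other two large-sample results of GMS.

**Corollary 1** (Disparity reordering; GMS, Corollary 1). *In Theorem 1, the event may be replaced by*

$$
\min\{|\Delta_{\hat d_-}|,|\Delta_{d_0}|\}>\max\{|\Delta_{\hat d_+}|,|\Delta_{\hat f_+}|\}
\quad\text{and}\quad
\min\{|\Delta_{\hat d_+}|,|\Delta_{\hat f_+}|\}>|\Delta_{\hat f_-}| .
$$

**Theorem 2** (Trade-off reversal; GMS, Theorem 2). *Let Assumptions 1 and 2 hold. For $\pi$-almost every $\mu$ with $0<\Delta_\mu<\delta$, every $\eta>0$, and every $\zeta\in(0,\frac12]$, there is an $M$ with the following property. If $n_0+n_1\ge M$ and $w_0,w_1\ge\zeta$, then with $\mathrm P_\mu$-probability at least $1-\eta$,*

$$
\Delta_{\hat d_+}<\Delta_{\hat d_-},\qquad r_{\hat d_+}<r_{\hat d_-},\qquad
\Delta_{\hat f_+}>\Delta_{\hat f_-},\qquad r^0_{\hat f_+}(g)<r^0_{\hat f_-}(g)\ \text{ for both } g .
$$

Group information thus improves accuracy under both automation and assistance, but it raises disparity only under automation.

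## 5 Implications

The new proof shows that the reversal needs no general theory of Bayesian consistency. In the original argument, sufficiency first identifies $\hat d_+(g)$ with the posterior mean given all observations from group $g$. Doob's theorem then supplies the limit. Its proof in Miller (2018), which GMS cite, combines martingale convergence, the strong law of large numbers, and a measurability theorem of Lusin, Souslin, and Kuratowski. The last of these can be avoided in the Normal model, because $\mu(g)$ is the limit of the sample means. Even then, the argument needs sufficiency, martingale convergence, and the strong law.

Appendix A.1 uses none of these three. It needs only Jensen's inequality, an exchange of a nonnegative sum with an integral, and Markov's inequality. Nor does it write down a likelihood or a posterior, as a direct estimate from Bayes' formula would. Normality enters only through the value of one fourth moment.

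## 6 Extensions

GMS conjecture that their results hold for a wider class of smooth error distributions, and that the qualifier "$\pi$-almost surely" can be relaxed. We treat these separately. Neither extension is needed for Theorem 1.

### 6.1 Non-Normal errors

Without Normality, the sample mean is in general not sufficient, so Doob's theorem no longer describes a decision-maker who sees only that mean. Our proof is unaffected and requires no smoothness.

**Proposition 1** (Reversal without Normality). *Theorems 1 and 2 remain true if $\mathcal N(0,\sigma^2)$ is replaced by any error distribution, known to the decision-maker, with mean zero, variance $\sigma^2$, and a finite fourth moment.*

### 6.2 A given vector of true means

With Normal errors, a different use of Jensen's inequality gives the reversal at a specified truth, with an explicit sample size.

**Proposition 2** (Reversal throughout the support). *Let the errors be Normal and let Assumptions 1 and 2 hold. Fix $\eta\in(0,1)$ and $\mu^*$ with $0\le\Delta_{\mu^*}<\delta$, and put*

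$$
b=\frac{\delta-\Delta_{\mu^*}}8,\qquad q=\min_g\ \pi\big(|\mu(g)-\mu^*(g)|\le b\big).
$$

*If $q>0$, then the conclusion of Theorem 1 holds at $\mu^*$ with*

$$
N=\frac{2\sigma^2}{b^2}\,\log\max\Big\{\frac1q,\frac4\eta\Big\}.
$$

In particular, the reversal holds whenever every neighborhood of $\mu^*$ has positive prior probability, which is how we read the second conjecture.

## 7 Related literature

The closest work is GMS. The model and the statements in Section 4 are theirs. So are the iterated-expectations argument for $\hat d_-$ and $d_0$, and the way Theorem 2 is deduced from consistency. We know of no other earlier proof of their theorem. Relative to their argument, we change the treatment of $\hat d_+$, which is where the difficulty lies.

We also relate to work on estimation in additive noise. Guo et al. (2011, equation (27) and Proposition 5 of the arXiv version) write the error of a conditional mean in terms of the noise and bound its moments uniformly over priors. Barletta, Dytso, and Shamai (2025) use the same identity to find almost-sure limits of the rescaled error, under conditions on the prior or the noise density. We need only that the unscaled error vanishes along the sequence of sample sizes, and Cantelli's summation gives this without such conditions.

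Finally, we relate to the literature on Bayes estimates. Schwartz (1965) establishes consistency at specified parameter values, and Doksum and Lo (1990) study posteriors that condition only on a location estimator. Inequality (5), which we reprove for Proposition 2, comes from empirical Bayes theory (Jiang and Zhang, 2009; Jiang, 2020, Lemma 1). Chen (2023) combines it with a lower bound on the marginal density to control posterior means under a wrong prior. We do the same with a lower bound that is local to the true mean.

## 8 Conclusion

Disparity reversal follows from two properties of conditional expectation. It preserves lower bounds, so a believed gap persists under a pooled prediction. It does not increase fourth moments, so decisions based on group averages inherit the precision of those averages. Neither property is tied to the Normal model.

# Appendix

## A Proofs of main results

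### A.1 Disparity reversal

*Proof of Theorem 1.* All three decisions are well defined by Assumption 2.

*Group-blind and unassisted decisions.* Since $\bar\varepsilon$ is independent of $\mu$,

$$
\mathrm E_\pi[\Delta_\mu\mid\bar\mu,\bar\varepsilon]=\mathrm E_\pi[\Delta_\mu\mid\bar\mu]\ge\delta .
$$

Taking expectations given $\hat f_-=\bar\mu+\bar\varepsilon$, and unconditionally, yields

$$
\Delta_{\hat d_-}\ge\delta,\qquad\Delta_{d_0}\ge\delta \tag{1}
$$

$\mathrm P_\pi$-almost surely. There are only countably many pairs of sample sizes. So for $\pi$-almost every $\mu$, (1) holds $\mathrm P_\mu$-almost surely at all pairs under consideration.

*Group-aware decisions.* Let $e_{g,n}$ be the error $\hat d_+(g)-\mu(g)$ when $n_g=n$. It does not depend on the other group's sample size. Substituting $\mu(g)=\hat f_+(g)-\bar\varepsilon_{g,n}$ into both of its terms gives

$$
e_{g,n}=\bar\varepsilon_{g,n}-\mathrm E_\pi[\bar\varepsilon_{g,n}\mid\hat f_+(g)].
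$$

By $(u-v)^4\le8(u^4+v^4)$ and the conditional Jensen inequality,

$$
\int \mathrm E_\mu[e_{g,n}^4]\,d\pi(\mu)=\mathrm E_\pi[e_{g,n}^4]\le16\,\mathrm E_\pi[\bar\varepsilon_{g,n}^4]=\frac{48\sigma^4}{n^2}. \tag{2}
$$

Hence $\sum_n\mathrm E_\mu[e_{g,n}^4]$ has a finite $\pi$-integral and is finite for $\pi$-almost every $\mu$. In particular, for $\pi$-almost every $\mu$ and both $g$,

$$
\mathrm E_\mu[e_{g,n}^4]\to0\quad\text{as } n\to\infty. \tag{3}
$$

Now fix $\mu$ satisfying (1) and (3), with $a=(\delta-\Delta_\mu)/2>0$. Choose $N$ such that $\mathrm E_\mu[e_{g,n}^4]\le\eta a^4/2$ for both $g$ and all $n\ge N$. If $n_0,n_1\ge N$, then by Markov's inequality both $|e_{0,n_0}|<a$ and $|e_{1,n_1}|<a$ with probability at least $1-\eta$. On that event,

$$
\Delta_{\hat d_+}=\Delta_\mu+e_{1,n_1}-e_{0,n_0}<\Delta_\mu+2a=\delta .
$$

Together with (1), this proves the theorem. ∎

### A.2 Reordering and trade-offs

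Fix $\mu$ and $a$ as at the end of A.1. For $t>0$, let $A_t$ be the event that (1) holds and that $|e_{g,n_g}|<t$ and $|\bar\varepsilon_{g,n_g}|<t$ for both $g$. By (3), $\mathrm E_\mu[\bar\varepsilon_{g,n}^2]=\sigma^2/n$, and Markov's inequality, there is an $N_t$ such that $\mathrm P_\mu(A_t)\ge1-\eta$ whenever $n_0,n_1\ge N_t$.

*Proof of Corollary 1.* Take $N=N_a$. On $A_a$, both $|\Delta_{\hat d_+}|$ and $|\Delta_{\hat f_+}|$ are below $\Delta_\mu+2a=\delta$, so (1) gives the first inequality. For the second, we show that both disparities are $\mathrm P_\mu$-almost surely nonzero. This is clear for $\Delta_{\hat f_+}$, which is Normal with positive variance.

If $\pi$ is a point mass, then Assumption 1 forces $\Delta_\mu\ge\delta$ almost surely and there is nothing to prove. Otherwise some $\mu(g)$ has a nondegenerate marginal prior $\nu$. With $s^2=\sigma^2/n_g$, Bayes' formula gives $\hat d_+(g)=m(\hat f_+(g))$, where

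$$
m(y)=\frac1{Z(y)}\int u\,e^{-(u-y)^2/(2s^2)}\,d\nu(u),\qquad Z(y)=\int e^{-(u-y)^2/(2s^2)}\,d\nu(u). \tag{4}
$$

The integrands and their $y$-derivatives are bounded in $u$, locally uniformly in $y$, so we may differentiate under the integral. This gives $m'(y)=\mathrm{Var}_\pi(\mu(g)\mid\hat f_+(g)=y)/s^2>0$. Under $\mathrm P_\mu$, the decision $\hat d_+(g)$ therefore has no atoms. It is also independent of $\hat d_+(1-g)$, so the two differ almost surely. ∎

*Proof of Theorem 2.* Let $p=\min\{p_0,p_1\}$, $t=\min\{a\sqrt p,\ \zeta\Delta_\mu/2\}$, and $M=N_t/\zeta$. The conditions on the sample sizes imply $n_0,n_1\ge N_t$, so it suffices to check the four inequalities on $A_t$.

For assistance, $\Delta_{\hat d_+}<\Delta_\mu+2t\le\delta\le\Delta_{\hat d_-}$. The two errors $\hat d_-(g)-\mu(g)$ differ by $\Delta_{\hat d_-}-\Delta_\mu\ge2a$, so one of them is at least $a$ in absolute value. Hence

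$$
r_{\hat d_-}\ge\sigma^2+pa^2\ge\sigma^2+t^2>r_{\hat d_+}.
$$

For automation, $\Delta_{\hat f_+}>\Delta_\mu-2t>0=\Delta_{\hat f_-}$. Moreover, $|\bar\mu-\mu(g)|=w_{1-g}\Delta_\mu\ge2t$ and $|\bar\varepsilon|<t$. Thus

$$
|\hat f_--\mu(g)|>t>|\hat f_+(g)-\mu(g)|
$$

for both $g$, which orders the group risks. ∎

## B Proofs of the extensions

*Proof of Proposition 1.* The proofs of Theorems 1 and 2 use Normality only in the last equality of (2). Let $\kappa$ be the fourth moment of the errors, so that $\sigma^4\le\kappa$. Expanding the fourth power and using independence and mean zero,

$$
\mathrm E_\pi[\bar\varepsilon_{g,n}^4]=\frac{n\kappa+3n(n-1)\sigma^4}{n^4}\le\frac{3\kappa}{n^2}.
$$

This is still summable, so both proofs go through. ∎

*Proof of Proposition 2.* Each prediction has an everywhere positive density under both $\mathrm P_\pi$ and $\mathrm P_{\mu^*}$. An almost-sure statement about a function of one prediction therefore transfers from $\mathrm P_\pi$ to $\mathrm P_{\mu^*}$. This applies to (1), and to the formula $\hat d_+(g)=m(\hat f_+(g))$ with $m$ as in (4), which is valid for any marginal prior $\nu$.

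Fix $g$ and $n_g\ge N$, and write $\theta=\mu^*(g)$. The convex function $u\mapsto e^{(u-y)^2/(2s^2)}$ has posterior expectation $1/Z(y)$. By Jensen's inequality,

$$
(m(y)-y)^2\le2s^2\log\frac1{Z(y)}. \tag{5}
$$

Suppose that $|y-\theta|<b$. Restricting the integral for $Z(y)$ to $|u-\theta|\le b$ gives $Z(y)\ge q\,e^{-2b^2/s^2}$. By (5) and the choice of $N$,

$$
(m(y)-y)^2\le4b^2+2s^2\log(1/q)\le5b^2,
$$

and so $|m(y)-\theta|<4b$.

The Normal tail bound gives

$$
\mathrm P_{\mu^*}\big(|\hat f_+(g)-\theta|\ge b\big)\le2e^{-n_gb^2/(2\sigma^2)}\le\eta/2 .
$$

With probability at least $1-\eta$, both decisions are therefore less than $4b$ away from their true means, and then $\Delta_{\hat d_+}<\Delta_{\mu^*}+8b=\delta$. ∎
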